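# Efficient inference on C-index variable importance without a closed-form oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance of a group of features for a censored event time can be measured by the drop in the best attainable concordance index (C-index) when the group is removed. Existing efficiency theory assumes that a best risk score exists and can be learned with second-order regret. These assumptions have not been verified in general, because pairwise comparisons of risk can be cyclic. We show that a best score exists whenever the atoms of the conditional event time distributions lie in one countable set, and that it can fail to exist otherwise. We also show that the plug-in maximizer can have essentially first-order regret even when the best score is unique. We then construct an estimator of the best attainable C-index that never learns a best score. Under a margin condition and standard nuisance rates, it has a root-$n$ limit distribution and is efficient whenever a regular estimator exists. This holds on every finite grid of visit times and, under a dimension condition, in continuous time. Without the dimension condition, the parametric rate is attained up to a logarithmic factor. Transitivity, uniqueness and curvature of the maximum are not assumed.

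## 1. Introduction

The intrinsic importance of a group of features is the loss of attainable predictiveness caused by withholding it (Williamson et al., 2023). For event times, the most familiar predictiveness measure is the C-index. Inference on the corresponding variable importance measure (VIM) amounts to inference on the largest C-index that a function of given features can reach.

Wolock et al. (2025) developed debiased machine learning for VIMs under right censoring. Their main result, Theorem 4, gives asymptotic linearity and efficiency. It presupposes a maximizer $f_0$ of the predictiveness $V$, called an oracle. Their Conditions 9 and 10 further require an estimator $f_n$ with
$$V(f_0)-V(f_n)\lesssim\|f_n-f_0\|^2=o_P(n^{-1/2}).$$
They verify the quadratic bound for three measures whose oracles are conditional means. For the C-index they leave two questions open: when an oracle exists, and whether the second-order requirement can be adapted to an oracle with no closed form.

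The obstacle is that the relation "is more likely to fail first" need not be transitive. Nowak-Vila et al. (2023) classify survival models by whether one score respects all pairwise comparisons. When none does, they show that the best score can depend on the covariate distribution, and they give a consistent ranking method. Clémençon et al. (2008) bound the ranking regret within classes of limited complexity. Breum and Martinussen (2024) estimate efficiently the C-index of a specified linear score. Inference on an unrestricted optimal value is well developed for treatment rules (Luedtke and van der Laan, 2016; Whitehouse et al., 2025), but there each individual's decision is optimized separately. We know of no limit theory for the unrestricted maximum of the C-index that allows cycles without assuming that the maximizer can be learned quickly enough.

This paper provides such a theory. Our contributions are:

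(i) an existence theorem for the oracle, with counterexamples to unconditional existence and to second-order regret;

(ii) a dual formula expressing the oracle C-index through decision problems that involve one individual at a time;

(iii) an estimator for which the conclusion of Theorem 4 of Wolock et al. (2025) holds without any assumption on learning the oracle, and whose limit distribution is also determined when the parameter is not differentiable.

## 2. Problem setup

### 2.1. Data structure and notation

We observe $n$ independent copies of $Z=(X,Y,\Delta)\sim P_0$. Here $X$ is a Euclidean covariate vector, $Y=T\wedge C$ and $\Delta=1(T\le C)$. Let $F_0$, $S_0$ and $L_0$ be the conditional distribution, survival and cumulative hazard functions of $T$ given $X$, and let $G_0(t\mid X)=\mathrm{pr}(C\ge t\mid X)$. Fix a horizon $\tau$.

**Condition 1.** $T$ and $C$ are independent given $X$, and $G_0(\tau\mid X)$ is bounded away from zero.

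Let $\mathcal T$ be either $(0,\tau]$ or a finite subset of it containing $\tau$. Let $\bar T$ be the smallest element of $\mathcal T$ that is at least $T$, with $\bar T=\tau+1$ if $T>\tau$. Condition 1 identifies the law of $(X,\bar T)$.

Fix a possibly empty index set $s$. Write $\tilde X=X_{-s}$ for the features available for prediction, $Q$ for their law, and $F_x$ for the law of $\bar T$ given $\tilde X=x$. Signed measures on $\mathcal T\cup\{\tau+1\}$ are identified with their distribution functions. The supremum and total variation norms are $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm TV}$. A prime on a random variable denotes an independent copy.

We use the doubly robust pseudo-outcome that appears in Wolock et al. (2025). It is the signed measure $\pi_0(Z)$ of total mass one whose distribution function at $t\in\mathcal T$ is
$$\pi_0(Z,t)=F_0(t\mid X)+S_0(t\mid X)\left\{\frac{\Delta 1(Y\le t)}{S_0(Y\mid X)G_0(Y\mid X)}-\int_0^{t\wedge Y}\frac{L_0(du\mid X)}{S_0(u\mid X)G_0(u\mid X)}\right\}.\tag{1}$$
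It satisfies $E\{\pi_0(Z,t)\mid X\}=F_0(t\mid X)$.

### 2.2. Predictiveness and variable importance

Assume that $D_0=\mathrm{pr}(\bar T\ne\bar T')>0$. For Borel functions $f$, define
$$V(f)=\mathrm{pr}\{f(\tilde X)>f(\tilde X')\mid \bar T<\bar T'\},\qquad v_0=\sup_f V(f).$$
The importance of $X_s$ is the value of $v_0$ for $\tilde X=X$ minus its value for $\tilde X=X_{-s}$.

**Example 1 (C-index).** For $\mathcal T=(0,\tau]$, $V$ is the restricted C-index of Wolock et al. (2025).

**Example 2 (scheduled visits).** For finite $\mathcal T$, $V$ is the C-index of the visit at which the event is detected. The case $\mathcal T=\{\tau\}$ is the area under the receiver operating characteristic curve (AUC) at time $\tau$.

Define
$$W(x,x')=\iint\operatorname{sgn}(t'-t)F_x(dt)F_{x'}(dt'),\qquad J(f)=E[W(\tilde X,\tilde X')\operatorname{sgn}\{f(\tilde X)-f(\tilde X')\}].$$
Counting concordant and discordant pairs gives
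$$V(f)=\frac{J(f)+\mathrm{pr}\{f(\tilde X)\ne f(\tilde X'),\ \bar T\ne\bar T'\}}{2D_0}.\tag{2}$$
A *randomized score* $U$ is a real function of $\tilde X$ and an independent uniform variable. Put $J(U)=E\{W(\tilde X,\tilde X')\operatorname{sgn}(U-U')\}$ and $J_0=\sup_UJ(U)$.

## 3. Characterizing oracle predictiveness

### 3.1. Existence of the oracle prediction function

**Theorem 1 (existence).** *Suppose that one countable set contains the atoms of every $F_x$. Then some Borel function $f$ satisfies $V(f)=v_0$ and $J(f)=J_0$. If $Q$ has no atoms, then $v_0=1/2+J_0/(2D_0)$.*

The hypothesis covers all conditionally continuous event times, all event times on a fixed grid, and their mixtures. It cannot be dropped.

**Proposition 1.** *For $\mathcal T=(0,\tau]$, there is a law of $(X,T)$ under which $V$ has no maximizer.*

Maximizing $J(U)$ is a quadratic-form optimal transport problem in the sense of Wang and Zhang (2025), and compactness yields a randomized solution. The substance of Theorem 1 is that the randomization can be removed exactly. Results of this type go back to Dvoretzky et al. (1951).

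### 3.2. A dual representation

**Condition 2.** There are a known $\kappa>0$ and a known finite measure $\nu$ on $\mathcal T$, with finitely many atoms, such that $S_0(\tau\mid X)\ge2\kappa$ and $\mathrm{pr}(\bar T\in\cdot\mid X)\le\nu/2$ on $\mathcal T$.

For finite $\mathcal T$, one can always take $\nu$ to be twice the counting measure.

Let $\Theta$ be the set of probability measures on $\mathcal T\cup\{\tau+1\}$ that are at most $\nu$ on $\mathcal T$ and give mass at least $\kappa$ to $\tau+1$. Let $\mathcal R$ be the set of joint laws $\rho(du,dt)=du\,\rho_u(dt)$, where $u\in[0,1]$ and $\rho_u\in\Theta$. These are candidate laws for a risk rank and an event time. Define
$$\gamma_\rho(u,t)=\int\operatorname{sgn}(u-u')\operatorname{sgn}(t'-t)\,\rho(du',dt'),\qquad\langle\rho,\rho'\rangle=\int\gamma_{\rho'}\,d\rho .$$
The form $\langle\cdot,\cdot\rangle$ is symmetric and bilinear.

Let $\Gamma$ be the class of *payoffs* $\gamma(u,t)=\gamma_\rho(u,t)-p(u)$, where $\rho\in\mathcal R$ and $p$ is 2-Lipschitz with $p(0)=0$. Write $\gamma(u,F)=\int\gamma(u,t)F(dt)$. If each individual is given the rank with the highest expected payoff, the mean payoff is
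$$\Lambda_0(\gamma)=E\Big\{\max_{0\le u\le1}\gamma(u,F_{\tilde X})\Big\}.$$
For bounded $\Lambda:\Gamma\to\mathbb R$, set
$$\Psi(\Lambda)=\sup_{\rho\in\mathcal R}\ \inf_{\gamma\in\Gamma}\Big\{\langle\rho,\rho\rangle-2\int\gamma\,d\rho+2\Lambda(\gamma)\Big\}.\tag{3}$$

**Theorem 2 (duality).** *If every $F_x$ lies in $\Theta$, then $J_0=\Psi(\Lambda_0)$.*

The map $\Psi$ is known and is 2-Lipschitz in the supremum norm. It therefore suffices to estimate $\Lambda_0$ uniformly. Describing the information in $\tilde X$ by the values of a family of decision problems follows Blackwell (1953).

### 3.3. Margin and the second-order condition

**Condition 3.** There is a Euclidean function $\zeta$ of $\tilde X$ such that:

(a) if $\zeta(x)=\zeta(x')$, then $F_x(t)\le F_{x'}(t)$ for all $t$, or $F_x(t)\ge F_{x'}(t)$ for all $t$;

(b) given $\zeta$, the variable $F_{\tilde X}(\tau)$ has a Lebesgue density bounded by $B(\zeta)$, where $E\{B(\zeta)\}<\infty$.

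Curves from different strata of $\zeta$ may cross arbitrarily. The condition implies that $Q$ has no atoms, and it holds in each of the following cases.

- One feature has a bounded conditional density given the others. Every $F_x(t)$ is nondecreasing in that feature, with slope bounded away from zero at $t=\tau$. Take $\zeta$ to be the other features. A continuous regressor plays a similar role in Manski (1985).
- The set $\mathcal T$ is finite and $\{F_{\tilde X}(t)\}_{t\in\mathcal T}$ has a bounded joint density. Take $\zeta=\{F_{\tilde X}(\tau)-F_{\tilde X}(t)\}_{t<\tau}$, with $B(\zeta)$ proportional to the reciprocal of its density.

For the AUC, Condition 3 says that $F_{\tilde X}(\tau)$ has a bounded density. This is slightly stronger than the AUC margin condition of Wolock et al. (2025). Unlike for the AUC, a margin does not make the regret of a plug-in C-index maximizer second order.

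**Proposition 2.** *For $|\mathcal T|=3$, there is a law satisfying Conditions 1–3 with the following properties. Its oracle ranking is unique. There are conditional laws $F^{(j)}_x$ with $0<\delta_j=\sup_x\|F^{(j)}_x-F_x\|_\infty\to0$ such that the maximizer $f_j$ of the C-index computed from $(Q,F^{(j)})$ satisfies*
$$v_0-V(f_j)=\delta_j^{1+o(1)}.$$

Along a subsequence of sample sizes, a regression error of order $n^{-1/3}$ can thus produce regret $n^{-1/3-o(1)}$. Conditions 9 and 10 of Wolock et al. (2025) cannot then both hold for this maximizer, whichever norm is used.

## 4. Estimation and inference

### 4.1. Overview

We estimate $\Lambda_0$ by cross-fitting (Chernozhukov et al., 2018) and substitute the result into (3). Let $\Gamma_n\subset\Gamma$ be a smallest $1/n$-net in the supremum norm. Let $\mathcal R_n\subset\mathcal R$ be a smallest $1/n$-net for the distance $\|\gamma_\rho-\gamma_{\rho'}\|_\infty$. Both are finite by Lemma 3. Put $\sigma_n=n^{-1/4}/\log n$, and let $\mathcal A$ consist of $\tau+1$ and the atoms of $\nu$.

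**Step 1.** Split the sample into a fixed number of folds $\mathcal I_1,\dots,\mathcal I_K$ of nearly equal size. From the data outside fold $k$, estimate $S_0$ and $G_0$ by survival functions $S_{n,k}$ and $G_{n,k}$, and form $\pi_{n,k}$ by (1). From the same data, estimate $F_x$ by a probability measure $\hat F_{k,x}$.

**Step 2.** Let $\hat u_{k,\gamma}(x,\lambda)$ be the smallest maximizer of $\gamma(u,\hat F_{k,x})+\lambda u$ over $u\in[0,1]$. For $\gamma\in\Gamma_n$, compute
$$g_{n,k,\gamma}(Z)=\frac1{2\sigma_n}\int_{-\sigma_n}^{\sigma_n}\gamma\{\hat u_{k,\gamma}(\tilde X,\lambda),\pi_{n,k}(Z)\}\,d\lambda,\qquad \Lambda_n(\gamma)=\frac1n\sum_k\sum_{i\in\mathcal I_k}g_{n,k,\gamma}(Z_i).$$

**Step 3.** Compute $J_n$ from (3), using $\Lambda_n$, $\mathcal R_n$ and $\Gamma_n$.

**Step 4.** For $t\in\mathcal A$, let $\alpha_{n,t}=n^{-1}\sum_k\sum_{i\in\mathcal I_k}\pi_{n,k}(Z_i,\{t\})$. Return
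$$v_n=\frac12+\frac{J_n}{2D_n},\qquad D_n=1-\sum_{t\in\mathcal A}\alpha_{n,t}^2 .$$

Averaging over $\lambda$ stabilizes the maximizers, as in the perturbation method of Hannan (1957). Because of this step, the estimated curves need not satisfy Condition 3.

### 4.2. Efficiency

Let $\mathcal F_0$ be the set of oracles $f$ for which $f(\tilde X)$ is uniform on $[0,1]$. It is nonempty under Conditions 2 and 3. For $f\in\mathcal F_0$, let $\gamma_f=\gamma_\rho$, where $\rho$ is the law of $(f(\tilde X),\bar T)$. With $\alpha_t=\mathrm{pr}(\bar T=t)$, define
$$\phi_f(Z)=\frac{\gamma_f\{f(\tilde X),\pi_0(Z)\}-J_0}{D_0}+\frac{J_0}{D_0^2}\sum_{t\in\mathcal A}\alpha_t\big[\pi_0(Z,\{t\})-\alpha_t\big].$$
This is the gradient of the C-index of the fixed score $f$, which is the influence function in Theorem 2 of Wolock et al. (2025).

Write $v(P)$ for the oracle predictiveness identified by $P$. Differentiability and regularity refer to the paths $dP_\epsilon=(1+\epsilon h)\,dP_0$, with $h$ bounded and of mean zero. Their scores are dense in the nonparametric tangent space.

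**Theorem 3 (efficient influence function).** *Under Conditions 1–3,*
$$\lim_{\epsilon\downarrow0}\frac{v(P_\epsilon)-v_0}{\epsilon}=\sup_{f\in\mathcal F_0}P_0(h\phi_f).$$
*If all $\phi_f$ agree almost surely with one function $\phi_0$, then $v$ is pathwise differentiable with efficient influence function $\phi_0$. This holds in particular when the oracle ranking is unique. If they do not all agree, no regular estimator of $v_0$ exists.*

### 4.3. VIM estimation

The remaining conditions are in the Appendix. Condition 4 is the usual product-rate requirement for censoring. Condition 5 asks for uniform error $o_P(n^{-1/4})$ in $\hat F_{k,x}$, the rate used by Wolock et al. (2025) for the AUC. Condition 6 restricts the dimension of the family of curves, and it follows from Condition 5 when $\mathcal T$ is finite. None of these conditions involves an oracle.

**Theorem 4 (asymptotic linearity).** *Suppose that Conditions 1–5 hold.*

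*(a) Then $v_n-v_0=O_P(n^{-1/2}\log^4n)$.*

*(b) If $\mathcal T$ is finite or Condition 6 holds, then*
$$n^{1/2}(v_n-v_0)=\sup_{f\in\mathcal F_0}n^{-1/2}\sum_{i=1}^n\phi_f(Z_i)+o_P(1).$$
*This converges in law to the supremum of a centered Gaussian process with covariance $P_0(\phi_f\phi_{f'})$. Whenever a regular estimator of $v_0$ exists,*
$$v_n-v_0=\frac1n\sum_{i=1}^n\phi_0(Z_i)+o_P(n^{-1/2}),$$
*and $v_n$ is nonparametric efficient.*

In particular, $v_n$ is efficient at the law of Proposition 2.

For variable importance, apply the procedure to $X$ and to $X_{-s}$, and subtract. If the conditions of part (b) hold for both, the VIM estimator has the difference of the two expansions. It is efficient when both oracle rankings are unique.

Confidence intervals can be built by subsampling (Politis and Romano, 1994), without knowing whether the oracle is unique. Recompute the estimator on disjoint blocks of size $m$, where $m\to\infty$ and $m/n\to0$. By part (b) and the law of large numbers, the empirical distribution of $m^{1/2}(v_m^{(j)}-v_n)$ over blocks $j$ is consistent for the limit law. Its quantiles give asymptotically exact intervals whenever that law is continuous. The same applies to the VIM.

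## 5. Concluding remarks

An oracle for the C-index exists under a mild condition on atoms. Its plug-in estimator can violate the second-order condition, but efficient estimation of its value does not need that condition.

Three limitations remain. First, in continuous time without Condition 6, we obtain only the rate in Theorem 4(a), and we do not know whether a logarithmic loss is necessary. Second, the estimator is a finite computation over nets of exponential size, and we make no claim of computational efficiency. Third, Condition 3 excludes purely discrete or uninformative predictors $\tilde X$.

As in earlier work, the limit law of the VIM estimator can degenerate at zero importance. Estimating the two terms on separate halves of the sample, as Wolock et al. (2025) do, avoids the cancellation.

## Appendix

### Additional technical conditions

Expectations below are over a new observation, with the estimators held fixed.

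**Condition 4.** For each $k$:

(a) with probability tending to one, $S_{n,k}(\tau\mid\cdot)$ and $G_{n,k}(\tau\mid\cdot)$ exceed a fixed positive constant;

(b) $\sup_{t\in\mathcal T}E[\{\pi_{n,k}(Z,t)-\pi_0(Z,t)\}^2]=o_P(1)$;

(c) $\sup_{t\in\mathcal T}E\big|E\{\pi_{n,k}(Z,t)\mid X\}-F_0(t\mid X)\big|=o_P(n^{-1/2})$.

By the proof of Lemma 2 of Wolock et al. (2025), the difference in (c) equals, with $X$ suppressed,
$$-S_{n,k}(t)\int_0^t\frac{S_0(u-)}{S_{n,k}(u)}\left\{\frac{G_0(u)}{G_{n,k}(u)}-1\right\}(L_{n,k}-L_0)(du).$$

**Condition 5.** $\delta_n=\max_k\sup_x\|\hat F_{k,x}-F_x\|_\infty=o_P(n^{-1/4})$.

**Condition 6.** For some $\beta>0$, $\max_k\sup_x\|\hat F_{k,x}-F_x\|_{\rm TV}=O_P(n^{-\beta})$. In addition, one of the following holds.

(a) The measures $F_x$ lie in a finite-dimensional linear space.

(b) They lie in a family of probability measures $\{F^\vartheta:\vartheta\in[0,1]^2\}$ that is twice continuously differentiable in total variation. Moreover, $\partial F^\vartheta(t)/\partial\vartheta_1\ge0$ for all $t$, with strict inequality at $t=\tau$.

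Part (b) includes proportional hazards with any bounded log hazard ratio. It also includes Weibull models whose log scale and log shape are arbitrary bounded functions of the features. The space or family need not be known, and $\hat F_{k,x}$ need not belong to it.

# Supplementary Material

Section S1 proves the theorems. Section S2 constructs the two counterexamples.

## S1. Proofs of theorems

### S1.1. Additional notation

Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$, $\epsilon$, $x$ or $\gamma$. Let $\mathbb G_n=n^{1/2}(\mathbb P_n-P_0)$, where $\mathbb P_n$ is the empirical measure.

Payoffs are bounded by 3, and for any signed measure $F$,
$$|\gamma(u,F)-\gamma'(u',F)|\le\|F\|_{\rm TV}\,(\|\gamma-\gamma'\|_\infty+4|u-u'|).\tag{S1}$$
If $F$ and $F'$ have total mass one and $\gamma=\gamma_\rho-p$, then
$$\gamma(u,F')-\gamma(u,F)=\int_0^1\operatorname{sgn}(u-v)\int\{(F'-F)(t-)+(F'-F)(t)\}\,\rho_v(dt)\,dv.\tag{S2}$$
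This difference is $4\|F'-F\|_\infty$-Lipschitz in $u$.

Let $\Pi$ be the weakly compact set of couplings of $Q$ with the uniform law on $[0,1]$. Replacing a randomized score by its rank, with ties broken independently at random, leaves $E\{\operatorname{sgn}(U-U')\mid\tilde X,\tilde X'\}$ unchanged. We may therefore maximize $J$ over $\Pi$.

For bounded measurable $k$, the functional $E\{k(\tilde X,\tilde X')\operatorname{sgn}(U-U')\}$ is continuous on $\Pi$. To see this, approximate each factor in $L_1$ by a bounded continuous function. The error is uniform over $\Pi$ because the marginals are fixed.

### S1.2. Existence and duality

***Proof of Theorem 1.*** By compactness, $J$ has a maximizer in $\Pi$. Write it as $U=q(\tilde X,\xi)$, with $q$ Borel and $\xi$ uniform. Define
$$k(x,\xi;x',\xi')=W(x,x')\operatorname{sgn}\{q(x,\xi)-q(x',\xi')\},\qquad \mathcal B(g,h)=E\{k\,g(\tilde X,\xi)h(\tilde X',\xi')\}.$$
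Call a bounded function $h$ *centered* if $\int h(x,\xi)\,d\xi=0$ for all $x$. For such $h$ and small $\epsilon$, giving $\xi$ the conditional density $1\pm\epsilon h$ defines two more randomized scores. Their average value is $J_0+\epsilon^2\mathcal B(h,h)$. Hence the symmetric form $-\mathcal B$ is positive semidefinite on centered functions.

Distribution functions whose atoms lie in a fixed countable set are separable in the supremum norm. Also $W(x,x)=0$, so $|W(x,x')|\le2\|F_x-F_{x'}\|_\infty$. For each $\eta>0$, there is therefore a countable Borel partition $\{A_i\}$ with $|W|\le\eta$ on every $A_i\times A_i$.

Let $g$ and $h$ be centered and bounded by one. The Cauchy–Schwarz inequality for $-\mathcal B$ gives
$$|\mathcal B(g1_{A_i},h1_{A_j})|\le|\mathcal B(g1_{A_i},g1_{A_i})|^{1/2}\,|\mathcal B(h1_{A_j},h1_{A_j})|^{1/2}\le\eta\,Q(A_i)Q(A_j).$$
Summing over $i,j$ and letting $\eta\to0$ shows that $\mathcal B(g,h)=0$. Thus, almost everywhere,
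$$k(x,\xi;x',\xi')=k_1(x,\xi;x')+k_1(x',\xi';x)-k_0(x,x'),\tag{S3}$$
where $k_1$ averages $k$ over $\xi'$ and $k_0$ averages it over both uniform variables.

Let $\iota$ be a Borel injection of the covariate space into $[0,1]$. Let $a$ and $b$ be independent uniforms, and put
$$\xi_x=a+b\,\iota(x)\bmod1,\qquad f_{a,b}(x)=q(x,\xi_x).$$
For $x\ne x'$, the pair $(\xi_x,\xi_{x'})$ has uniform marginals and an absolutely continuous law. By (S3), the mean of $k(x,\xi_x;x',\xi_{x'})$ is $k_0(x,x')$ for almost all such $(x,x')$. For $x=x'$, both quantities vanish. Hence $E_{a,b}J(f_{a,b})=J_0$. Since no score exceeds $J_0$, we have $J(f_{a,b})=J_0$ for almost all $(a,b)$.

Because $\mathrm{pr}(U=U')=0$, the same absolute continuity shows that almost every $f_{a,b}$ separates almost all pairs $x\ne x'$. It therefore maximizes both terms of the numerator in (2). If $Q$ has no atoms, the second term equals $D_0$. ∎

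***Proof of Theorem 2.*** Let $\mathcal C$ be the set of laws of $(U,\bar T)$ generated by couplings in $\Pi$. It is a convex subset of $\mathcal R$, and $J_0=\sup_{\mu\in\mathcal C}\langle\mu,\mu\rangle$.

For $\rho'\in\mathcal R$, the function $\gamma_{\rho'}(u,F)$ is bounded and continuous on the Polish space $[0,1]\times(\Theta,\|\cdot\|_{\rm TV})$. Kantorovich duality (Villani, 2009, Theorem 5.10) gives
$$\inf_p\Big\{\Lambda_0(\gamma_{\rho'}-p)+\int_0^1p\Big\}=\sup_{\mu\in\mathcal C}\langle\mu,\rho'\rangle .$$
The potential $p$ can be taken to be a supremum of vertical shifts of the functions $\gamma_{\rho'}(\cdot,F)$. It is then 2-Lipschitz, and we may normalize it so that $p(0)=0$.

The infimum in (3) consequently equals
$$\langle\rho,\rho\rangle+2\inf_{\rho'\in\mathcal R}\sup_{\mu\in\mathcal C}\langle\mu-\rho,\rho'\rangle.\tag{S4}$$
For $\rho\in\mathcal C$, the choice $\mu=\rho$ shows that (S4) is at least $\langle\rho,\rho\rangle$. Thus $\Psi(\Lambda_0)\ge J_0$.

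For the converse, let $\bar\nu$ be $\nu$ plus a unit mass at $\tau+1$. The densities of members of $\mathcal R$ form a weakly compact convex subset of $L_2(du\otimes\bar\nu)$, and the bilinear form is separately weakly continuous. Sion's minimax theorem lets us exchange the infimum and the supremum in (S4). We then choose $\rho'=(\mu+\rho)/2\in\mathcal R$. This bounds (S4) by
$$\langle\rho,\rho\rangle+\sup_{\mu\in\mathcal C}\langle\mu-\rho,\mu+\rho\rangle=\sup_{\mu\in\mathcal C}\langle\mu,\mu\rangle=J_0.\qquad∎$$

### S1.3. Stability of individual maximizers

For $w>0$, let $I_{\gamma,w}(F)$ be the smallest interval containing every $u$ such that
$$\gamma(u,F)\ge\gamma(v,F)-w|u-v|\quad\text{for all }v\in[0,1].$$
It contains every maximizer of $\gamma(\cdot,F)$ plus a $w$-Lipschitz function. The next lemma is a quantitative form of the increasing-differences argument of Topkis (1978).

**Lemma 1.** *(a) If $F'(t)\ge F(t)$ for all $t$ and $F'(\tau)-F(\tau)>w/\kappa$, then $\max I_{\gamma,w}(F)\le\min I_{\gamma,w}(F')$.*

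*(b) Under Condition 3, $E|I_{\gamma,w}(F_{\tilde X})|\le wE\{B(\zeta)\}/\kappa$ for every $\gamma\in\Gamma$.*

***Proof.*** (a) By (S2) and $\rho_v(\{\tau+1\})\ge\kappa$, the function $\gamma(\cdot,F')-\gamma(\cdot,F)$ has slope at least $2\kappa\{F'(\tau)-F(\tau)\}>2w$. Suppose that $u$ satisfies the defining inequality for $F$ and that some $u'<u$ satisfies it for $F'$. Adding the two inequalities bounds the increment of this function from $u'$ to $u$ by $2w(u-u')$, a contradiction.

(b) Fix $u$ and a stratum of $\zeta$. By (a), the values $F_x(\tau)$ for which $u$ is interior to $I_{\gamma,w}(F_x)$ lie in an interval of length $w/\kappa$. This event has conditional probability at most $wB(\zeta)/\kappa$. Integrate over $u$ and $\zeta$. ∎

From now on, assume Conditions 1–3. Let $u_\gamma(x)$ be the smallest maximizer of $\gamma(\cdot,F_x)$. Letting $w\to0$ in Lemma 1 shows that it is almost surely the only one. Put
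$$g_{0,\gamma}(Z)=\gamma\{u_\gamma(\tilde X),\pi_0(Z)\},\qquad\text{so that } P_0g_{0,\gamma}=\Lambda_0(\gamma).$$

Suppose that $u(x)$ maximizes $\gamma(\cdot,F_x)$ plus a $w$-Lipschitz function, which may depend on $x$. Its loss of payoff is at most $w|u(x)-u_\gamma(x)|$. Lemma 1 therefore gives
$$E|u(\tilde X)-u_\gamma(\tilde X)|\lesssim w,\qquad 0\le\Lambda_0(\gamma)-E\gamma\{u(\tilde X),F_{\tilde X}\}\lesssim w^2.\tag{S5}$$

Now let $U$ maximize $J$ over $\Pi$, and let $\rho$ be the law of $(U,\bar T)$. Replace $U$ by $u_{\gamma_\rho}(\tilde X)$ with probability $\epsilon$. This changes $J$ by
$$2\epsilon\{\Lambda_0(\gamma_\rho)-E\gamma_\rho(U,F_{\tilde X})\}+O(\epsilon^2).$$
Optimality forces $U=u_{\gamma_\rho}(\tilde X)$ almost surely. By (2), the maximizers in $\Pi$ are thus exactly the members of $\mathcal F_0$. Each satisfies $f=u_{\gamma_f}$ almost surely.

### S1.4. Efficiency calculations

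For bounded $h$ with mean zero, let $e_h(\gamma)=P_0(hg_{0,\gamma})$. A subscript $\epsilon$ denotes a quantity identified by $P_\epsilon$.

**Lemma 2.** *As $\epsilon\downarrow0$,*
$$\|\Lambda_\epsilon-\Lambda_0-\epsilon e_h\|_\infty=O(\epsilon^2),\qquad \Psi(\Lambda_\epsilon)=J_\epsilon=J_0+2\epsilon\sup_{f\in\mathcal F_0}e_h(\gamma_f)+o(\epsilon).$$

***Proof.*** Under $P_\epsilon$, the law of $X$ has relative density $1+\epsilon E(h\mid X)$, and
$$L_\epsilon(dt\mid X)=\frac{1+\epsilon h(X,t,1)}{1+\epsilon E(h\mid X,Y\ge t)}\,L_0(dt\mid X).$$
On $(0,\tau]$, the measure $L_0$ has bounded mass and jumps of size at most $1-2\kappa$. Expanding the logarithm of the product integral shows that the law $H_\epsilon$ of $(\tilde X,\bar T)$ satisfies
$$dH_\epsilon/dH_0=1+\epsilon h^*+O(\epsilon^2)\tag{S6}$$
uniformly, for a bounded function $h^*$.

Lemma 1 of Wolock et al. (2025) states that the joint distribution function of $(X,T)$ at $(x_0,t_0)$ has uncentered gradient $1(X\le x_0)\pi_0(Z,t_0)$. Hence
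$$H_0(h^*g)=E\Big\{h(Z)\int g(\tilde X,t)\,\pi_0(Z,dt)\Big\}\tag{S7}$$
when $g$ is the indicator of a lower orthant. Both sides define finite signed measures, so (S7) holds for all bounded $g$.

Let $u^\epsilon$ be the individual maximizer for $\gamma$ under $H_\epsilon$. By (S2) and (S6), it satisfies (S5) with $w=O(\epsilon)$. Therefore
$$\Lambda_\epsilon(\gamma)=E\big[(1+\epsilon h^*)\,\gamma\{u^\epsilon(\tilde X),\bar T\}\big]+O(\epsilon^2)=\Lambda_0(\gamma)+\epsilon E\big[h^*\gamma\{u_\gamma(\tilde X),\bar T\}\big]+O(\epsilon^2).$$
With (S7), this proves the first claim.

For small $\epsilon$, Condition 2 and (S6) place the perturbed conditional laws in $\Theta$. Theorem 2 then gives $\Psi(\Lambda_\epsilon)=J_\epsilon$.

Since $H_\epsilon$ and $H_0$ are equivalent, $J_\epsilon$ is still a maximum over the scores represented by $\Pi$. Uniformly over these scores, the value under $H_\epsilon$ is
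$$J(U)+2\epsilon E\{h^*(\tilde X,\bar T)\operatorname{sgn}(U-U')\operatorname{sgn}(\bar T'-\bar T)\}+O(\epsilon^2).$$
Both coefficients are continuous on the compact set $\Pi$. Limit points of maximizers as $\epsilon\downarrow0$ therefore maximize $J$. It follows that the right derivative of $J_\epsilon$ is the largest value of the second coefficient over $\mathcal F_0$. At $f\in\mathcal F_0$, this coefficient is $2e_h(\gamma_f)$, by (S7) and $f=u_{\gamma_f}$. ∎

***Proof of Theorem 3.*** By Theorem 1, $v(P_\epsilon)=1/2+J_\epsilon/(2D_\epsilon)$, where $D_\epsilon=1-\sum_{t\in\mathcal A}\alpha_{\epsilon,t}^2$. By (S7), $\alpha_{\epsilon,t}$ has derivative $E[h(Z)\pi_0(Z,\{t\})]$. Lemma 2 and the quotient rule give the stated limit.

If the functions $\phi_f$ agree, the limit equals $P_0(h\phi_0)$ for every $h$, so $\phi_0$ is the efficient influence function. Otherwise some bounded $h$ satisfies $\sup_fP_0(h\phi_f)>\inf_fP_0(h\phi_f)$. The map $\epsilon\mapsto v(P_\epsilon)$ then has unequal one-sided derivatives. In a parametric model that is differentiable in quadratic mean with nonsingular information, a functional with a nonlinear directional derivative has no regular estimator (Hirano and Porter, 2012). ∎

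### S1.5. Entropy bounds

Write $N(\epsilon,\cdot)$ for covering numbers in the supremum norm.

**Lemma 3.** *For $\epsilon\le1/2$, $\log N(\epsilon,\Gamma)\lesssim\epsilon^{-1}\log^3(1/\epsilon)$.*

***Proof.*** The Lipschitz functions $p$ contribute $O(1/\epsilon)$. Reparametrize time by the quantile function of the normalized measure $\bar\nu$. Then $\gamma_\rho(u,t)$ is a fixed linear combination of six values of $R(u,v)=\int_0^u\int_0^vr$, where the density $r$ is bounded uniformly in $\rho$.

Expand $r$ in products of Haar functions of height one. The coefficients are bounded. At each $(u,v)$, at most one function of level $(j,k)$ contributes to $R$, and its integral is $O(2^{-j-k})$. Keep the $O(l2^l)$ coefficients with $j+k\le l$, and round them to multiples of $2^{-l}$. The error is $O(l2^{-l})$, and the number of possible results has logarithm $O(l^22^l)$. Choose $l$ with $l2^{-l}$ of order $\epsilon$. ∎

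A change of size $\epsilon$ in a payoff can move its maximizer by $\epsilon^{1/2}$ in $L_2$, so Lemma 3 just fails to give a finite entropy integral. The next lemma supplies the missing power. The general polytope approximation bound of Dudley (1974) has an exponent that grows with the dimension. For a curve, the exponent stays below one.

**Lemma 4.** *For each $m\ge1$, there are $a<1$ and $M<\infty$ with the following property. Let $L\ge1$, let $c:[0,L]\to\mathbb R^m$ be 1-Lipschitz, and let $b:[0,L]\to\mathbb R$ be continuous. Then some set $S\subset[0,L]$ with $|S|\le ML^a$ satisfies*
$$\max_{u\in S}\{b(u)+\theta\cdot c(u)\}\ge\max_{u\in[0,L]}\{b(u)+\theta\cdot c(u)\}-1\quad\text{for all }|\theta|\le1 .$$

***Proof.*** Build $S$ greedily. While the inequality fails for some $\theta_i$, add a maximizer $u_i$ for that vector. Write $c_i=c(u_i)$. For $j<i$, add the failure inequality for $\theta_i$ at $u_j$ to the optimality inequality for $\theta_j$ at $u_i$. This gives
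$$(\theta_i-\theta_j)\cdot(c_i-c_j)>1\qquad(i\ne j).\tag{S8}$$
In particular $|u_i-u_j|>1/2$, so the procedure stops and $|S|\le2L+1$. We may therefore assume that $L$ is large.

*Choosing a scale for each point.* Put $A=3m+1$, $s_0=\lfloor L^{1/A^{m+1}}\rfloor\ge2m$, and
$$s_k=s_0^{A^k},\qquad\eta_k=1/(4ms_k)\qquad(k=0,\dots,m+1).$$
Call the intervals $[js_k,(j+1)s_k)$ the $k$-blocks. They form nested partitions.

For a block $B$ that meets $S$, let $K_B$ be the convex hull of $\{\theta_i:u_i\in B\}$. By John's ellipsoid theorem, there are a point $z_B$ and a centered, possibly degenerate, ellipsoid $E_B$ with
$$z_B+E_B\subset K_B\subset z_B+mE_B .$$
For a $k$-block $B$, let $r(B)$ be the number of semi-axes of $E_B$ of length at least $\eta_k$. The $m+2$ blocks containing $u_i$ cannot have strictly increasing values of $r$. Assign $i$ to a level $k\le m$ at which its $(k+1)$-block has no larger value than its $k$-block.

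*Counting the points of one level.* Fix $k$ and a $(k+1)$-block $B^*$. Let $P$ be the orthogonal projection onto the span of the $r=r(B^*)$ long axes of $E_{B^*}$. For $\theta,\theta'\in K_{B^*}$,
$$|(I-P)(\theta-\theta')|\le2m\eta_{k+1}=1/(2s_{k+1}).\tag{S9}$$
By (S8), distinct points of $B^*$ satisfy
$$P(\theta_i-\theta_j)\cdot P(c_i-c_j)\ge1/2,\qquad\text{and hence}\qquad|Pc_i-Pc_j|\ge1/4.\tag{S10}$$
If $r=0$, then $B^*$ contains only one point. Suppose that $r\ge1$.

Let $B\subset B^*$ be a $k$-block with $r(B)\ge r$. The set $K_B$ contains an $r$-dimensional disc of radius $\eta_k$ centered at $z_B$. By (S9), a unit vector $e$ parallel to this disc has $|(I-P)e|\le ms_k/s_{k+1}\le1/2$. Thus $PK_B$ contains the ball of radius $\eta_k/2$ about $Pz_B$ in the range of $P$.

Divide these $k$-blocks into $O(s_k^m)$ groups, so that the points $Pz_B$ in one group are within $\eta_k/4$ of each other. Take distinct blocks $B,B'$ in one group, with $u_i,u_j\in B$ and $u_{i'},u_{j'}\in B'$. By (S10) for the pair $(j,j')$ and the Lipschitz property,
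$$P(\theta_j-\theta_{j'})\cdot P(c_i-c_{i'})\ge-4s_k .$$
By convexity, this remains true when $P(\theta_j-\theta_{j'})$ is replaced by any element of $PK_B-PK_{B'}$. That set contains the ball of radius $3\eta_k/4$ about zero in the range of $P$. Hence $|P(c_i-c_{i'})|\lesssim s_k^2$. The same bound is immediate for two points of one block.

The vectors $Pc_i$ in one group are $1/4$-separated and have diameter $O(s_k^2)$, so there are $O(s_k^{2m})$ of them. Thus $B^*$ contains $O(s_k^{3m})=O(s_{k+1}/s_k)$ points of level $k$.

There are at most $2L/s_{k+1}$ blocks $B^*$. Summing over blocks and levels gives $|S|\lesssim L/s_0$. The lemma holds with $a=1-A^{-(m+1)}$. ∎

For a fixed family of probability measures $\hat F_x$, define
$$\varphi_\gamma(x,\lambda)=\max_{0\le u\le1}\{\gamma(u,\hat F_x)+\lambda u\}.$$

**Lemma 5.** *Suppose that part (a) or (b) of Condition 6 holds, and let $0<b_0\le1/8$. There is $a_1<1$ such that the following holds for small $\epsilon$. If $\sup_x\|\hat F_x-F_x\|_{\rm TV}\le\epsilon^{b_0}$, then, on the domain $|\lambda|\le\epsilon^{1/16}$,*
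$$\log N(\epsilon/2,\{\varphi_\gamma:\gamma\in\Gamma\})\lesssim\epsilon^{-a_1}.$$

***Proof.*** Put $r=\epsilon^{b_0}$. In case (a), take $\eta=1$ and a single cell $A$, with $F_A=0$. In case (b), take $\eta=r^{1/2}$ and divide the parameter square into equal square cells $A$ of side comparable to $\eta$. Let $F_A$ be the law at the center of $A$, and assign each $x$ to a cell containing a parameter of $F_x$.

Using a basis in case (a), or Taylor's theorem in case (b), we can write
$$\hat F_x=F_A+\eta\sum_{j=1}^m\theta_j(x)e_{A,j}+h_x$$
for $x$ assigned to $A$. Here $m$ is fixed, $|\theta(x)|\lesssim1$, $\|e_{A,j}\|_{\rm TV}\lesssim1$ and $\|h_x\|_{\rm TV}\lesssim r$. This decomposition does not depend on $\gamma$. Note also that $|\lambda|\le\eta$.

Let $\epsilon'$ be a sufficiently small constant multiple of $\epsilon$. Divide $[0,1]$ into equal intervals $B$ of length comparable to $\epsilon'/r$, with left endpoints $u_B$. For a given $\gamma$, call $(A,B)$ *active* if $B$ contains a maximizer defining $\varphi_\gamma(x,\lambda)$, for some $x$ assigned to $A$ and some $|\lambda|\le\eta$.

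There are $O\{r/(\eta\epsilon)\}$ active pairs. This is immediate in case (a). In case (b), (S2) shows that all maximizers for the cell $A$ lie in $I_A=I_{\gamma,w}(F_A)$, with $w=O(\eta)$. Consider the cells with a given second coordinate. By Lemma 1(a), each $u$ is interior to $O(1)$ of their intervals $I_A$. Summing over rows gives $\sum_A|I_A|\lesssim1/\eta$. The number of active pairs is therefore $O\{\eta^{-2}+r/(\eta\epsilon)\}$, and the second term dominates.

Choose $\gamma^\circ$ from a smallest $(\epsilon'/r)$-net of $\Gamma$, within that distance of $\gamma$. For $u\in B$, replacing $\gamma(u,h_x)$ by $\gamma^\circ(u_B,h_x)$ costs $O(\epsilon')$, by (S1). The part of the objective that still depends on $u$ is
$$\gamma(u,F_A)+(\theta(x),\lambda/\eta)\cdot c(u),\qquad c(u)=\eta\,\big(\gamma(u,e_{A,1}),\dots,\gamma(u,e_{A,m}),u\big).$$
The curve $c$ is $O(\eta)$-Lipschitz. After rescaling, Lemma 4 gives $O\{(\eta/r)^a\}$ points of $B$ that attain the maximum over $B$ to within $\epsilon'$, simultaneously for all $x$ assigned to $A$ and all $|\lambda|\le\eta$.

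Over all active pairs, this selects $O\{(r/\eta)^{1-a}/\epsilon\}$ points. For each, record $A$ and $B$, together with $\gamma(u,F_A)$ and $c(u)$ rounded to multiples of $\epsilon'$. These records and $\gamma^\circ$ determine $\varphi_\gamma$ to within $O(\epsilon')$. The number of possible descriptions has logarithm at most a constant times
$$r^{(1-a)/2}\epsilon^{-1}\log(1/\epsilon)+r\epsilon^{-1}\log^3(1/\epsilon).$$
Since $r=\epsilon^{b_0}$, the claim follows. ∎

### S1.6. Asymptotic analysis of the estimator

We use two results of van der Vaart (1998, Theorem 19.5 and Lemma 19.36). For a class of functions, let $\mathcal J(\delta)=\int_0^\delta\{1+\log N_{[\,]}(y)\}^{1/2}dy$, where $N_{[\,]}$ is the $L_2(P_0)$ bracketing number. If $\mathcal J(1)<\infty$, the class is Donsker. If its members are bounded by $M$ and have $L_2(P_0)$ norm below $\delta$, then
$$E\sup_g|\mathbb G_ng|\lesssim\mathcal J(\delta)\left\{1+\frac{M\mathcal J(\delta)}{\delta^2n^{1/2}}\right\}.\tag{S11}$$

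**Lemma 6.** *Under Conditions 1–5, $\max_{\Gamma_n}|\Lambda_n-\Lambda_0|=O_P(n^{-1/2}\log^4n)$, and $\gamma\mapsto g_{0,\gamma}$ is uniformly continuous into $L_2(P_0)$. If Condition 6 also holds, then $\{g_{0,\gamma}:\gamma\in\Gamma\}$ is Donsker and*
$$\max_{\gamma\in\Gamma_n}\big|n^{1/2}\{\Lambda_n(\gamma)-\Lambda_0(\gamma)\}-\mathbb G_ng_{0,\gamma}\big|=o_P(1).$$

***Proof.*** Fix a fold, condition on the data outside it, and drop the index $k$. We may restrict to the event that the bounds in Condition 4(a) hold and $\delta_n\le n^{-1/4}$. When Condition 6 is used, we may also assume that $\sup_x\|\hat F_x-F_x\|_{\rm TV}\le n^{-3\beta/4}$.

A cumulative hazard satisfies $L(\tau)\le-\log S(\tau)$. Formula (1) thus shows that $\pi_n$ and $\pi_0$ have uniformly bounded total variation. Let $\lambda$ be uniform on $[-\sigma_n,\sigma_n]$ and independent of $Z$.

*Bias and mean square error.* By (S2), the rule $\hat u_\gamma(\cdot,\lambda)$ satisfies (S5) with $w=\sigma_n+4\delta_n$. Again by (S2), replacing $\pi_n(Z)$ with $F_{\tilde X}$ changes its mean payoff by at most twice the quantity in Condition 4(c). Hence
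$$\sup_\gamma|P_0g_{n,\gamma}-\Lambda_0(\gamma)|\lesssim(\sigma_n+\delta_n)^2+o_P(n^{-1/2})=o_P(n^{-1/2}).\tag{S12}$$
Similarly, (S1), (S2), (S5) and Condition 4(b) give
$$\sup_\gamma\|g_{n,\gamma}-g_{0,\gamma}\|_{L_2}\lesssim(\sigma_n+\delta_n)^{1/2}+\sup_t\|\pi_n(\cdot,t)-\pi_0(\cdot,t)\|_{L_2}=o_P(1).\tag{S13}$$

*Brackets.* The function $\varphi_\gamma(x,\cdot)$ is convex, and $\hat u_\gamma(x,\cdot)$ is a nondecreasing selection of its subgradients. Put
$$R_w=\hat u_\gamma(\tilde X,\lambda+w)-\hat u_\gamma(\tilde X,\lambda-w).$$
By (S5), $ER_w\lesssim w+n^{-1/4}$. For $w\le\sigma_n$, integration over $\lambda$ gives the further bound
$$ER_w\le\frac w{\sigma_n}E\{\hat u_\gamma(\tilde X,2\sigma_n)-\hat u_\gamma(\tilde X,-2\sigma_n)\}\lesssim w\log n.$$
Thus $ER_w\lesssim w\log n$ for $w\le n^{-1/4}$, and $ER_w\lesssim w$ for larger $w$. In both cases, $ER_w\lesssim w\log(1/w)$ for $w\le1/2$.

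Let $\epsilon\ge n^{-3}$ be small, so that $\sigma_n+4\epsilon^{1/2}\le\epsilon^{1/16}$. Suppose that $|\varphi_{\gamma'}-\varphi_\gamma|\le\epsilon$ on the domain of Lemma 5. For $0<w\le4\epsilon^{1/2}$, convexity gives
$$\hat u_{\gamma'}(x,\lambda)\le\frac{\varphi_{\gamma'}(x,\lambda+w)-\varphi_{\gamma'}(x,\lambda)}w\le\hat u_\gamma(x,\lambda+w)+\frac{2\epsilon}w,$$
and a matching lower bound. Therefore
$$|\hat u_{\gamma'}(\tilde X,\lambda)-\hat u_\gamma(\tilde X,\lambda)|\le\Omega:=1\wedge\inf_{0<w\le4\epsilon^{1/2}}(R_w+2\epsilon/w).$$
The variable $\Omega$ does not depend on $\gamma'$. For $y\in[\epsilon^{1/2},1]$, take $w=4\epsilon/y$. Markov's inequality gives
$$\mathrm{pr}(\Omega>y)\le\mathrm{pr}(R_w>y/2)\lesssim\epsilon\log(1/\epsilon)/y^2 .$$
Integrating this tail bound yields $E\Omega^2\lesssim\epsilon\log^2(1/\epsilon)$.

Consider a set of payoffs of diameter at most $\epsilon^{1/2}$ whose functions $\varphi_\gamma$ differ by at most $\epsilon$. By (S1), the corresponding functions $g_{n,\gamma}$ lie in one bracket of width $O\{\epsilon^{1/2}+E(\Omega\mid\tilde X)\}$. Its $L_2$ size is $O\{\epsilon^{1/2}\log(1/\epsilon)\}$.

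Since $|\varphi_\gamma-\varphi_{\gamma'}|\le\|\gamma-\gamma'\|_\infty$, Lemma 3 gives, for small $y\ge1/n$,
$$\log N_{[\,]}(y,\{g_{n,\gamma}\})\lesssim y^{-2}\log^5(1/y).\tag{S14}$$
Under Condition 6, we also apply Lemma 5 with $b_0=\min(1/8,\beta/4)$. Its hypothesis holds because $\epsilon^{b_0}\ge n^{-3\beta/4}$. For some $a_2<1$ and small $y\ge1/n$, we obtain
$$\log N_{[\,]}(y,\{g_{n,\gamma}\})\lesssim y^{-2a_2}.\tag{S15}$$

The same argument applies to $g_{0,\gamma}$, with $\hat F=F$, $\lambda=0$ and $ER_w\lesssim w$. In that case no lower bound on $\epsilon$ is needed. This proves the uniform continuity and, under Condition 6, the Donsker property.

*Empirical process terms.* By Lemma 3, $\log|\Gamma_n|\lesssim n\log^3n$. For classes indexed by $\Gamma_n$, radii below $1/n$ therefore contribute $o(1)$ to the bracketing integral. By (S14), the full integral is $O(\log^{7/2}n)$. Now (S11) and (S12) give the stated rate.

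Under Condition 6, apply (S11) to $\{g_{n,\gamma}-g_{0,\gamma}:\gamma\in\Gamma_n\}$. Fix a small $\delta>0$. By (S13), all members have norm below $\delta$ with probability tending to one. By (S15), the conditional expected supremum over the fold is then at most $O(\delta^{1-a_2})+o(1)$. Let $\delta\to0$, sum over the folds, and use (S12). ∎

***Proof of Theorem 4.*** Extend $\Lambda_n$ to $\Gamma$ by assigning each payoff the value at a nearest point of $\Gamma_n$. The expression $\langle\rho,\rho\rangle-2\int\gamma\,d\rho$ is Lipschitz in the two distances defining the nets. Hence $J_n=\Psi(\Lambda_n)+O(1/n)$. Condition 4 and Chebyshev's inequality, applied conditionally in each fold, give
$$n^{1/2}(D_n-D_0)=-2\sum_{t\in\mathcal A}\alpha_t\,\mathbb G_n\pi_0(\cdot,\{t\})+o_P(1).\tag{S16}$$
Part (a) follows from (S16), Theorem 2, Lemma 6 and the Lipschitz continuity of $\Lambda_0$ and $\Psi$.

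For part (b), a finite $\mathcal T$ gives Condition 6(a) with $\beta=1/4$. By Lemma 6 and asymptotic equicontinuity,
$$n^{1/2}(\Lambda_n-\Lambda_0)(\gamma)=\mathbb G_ng_{0,\gamma}+o_P(1)$$
uniformly over $\Gamma$. This process converges weakly to a tight centered Gaussian process $\mathbb G$.

We use a directional delta method in the manner of Shapiro (1991). Lemma 2 and the Lipschitz property of $\Psi$ give
$$\lim_{\epsilon\downarrow0}\frac{\Psi(\Lambda_0+\epsilon e)-\Psi(\Lambda_0)}\epsilon=2\sup_{f\in\mathcal F_0}e(\gamma_f)\tag{S17}$$
for every $e=e_h$ with $h$ bounded and of mean zero. The difference quotients and the right side are all 2-Lipschitz in $e$. Thus (S17) extends to the uniform closure $\mathcal E$ of these functions. It also remains true when $e$ on the left is replaced by any $e_\epsilon\to e\in\mathcal E$.

The support of a tight centered Gaussian element is the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten, 2008, Lemma 5.1). For $\mathbb G$, that space is $\{e_h:h\in L_2(P_0),\ P_0h=0\}$. Bounded functions $h$ are dense, so $\mathbb G\in\mathcal E$ almost surely.

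Apply the extended continuous mapping theorem to the difference between the quotient in (S17) and its limit, with $\epsilon=n^{-1/2}$. This gives
$$n^{1/2}(J_n-J_0)=2\sup_{f\in\mathcal F_0}\mathbb G_ng_{0,\gamma_f}+o_P(1).$$
Since $f=u_{\gamma_f}$, combining this with (S16) and the quotient rule proves the expansion. Convergence in law follows from the Donsker property.

Finally, if a regular estimator exists, Theorem 3 shows that all $\phi_f$ equal the efficient influence function $\phi_0$. The expansion then says that $v_n$ is asymptotically linear with this influence function, so it is efficient. ∎

## S2. Additional technical details

In both constructions, $\tilde X=X$ and there is no censoring on $(0,\tau]$.

### S2.1. A law with no oracle

***Proof of Proposition 1.*** *Realizable kernels.* Suppose that
$$W(x,x')=\sum_jp_j(x)p_j(x')\operatorname{sgn}\{s_j(x)-s_j(x')\},\qquad p_j\ge0,\quad\sum_j\|p_j\|_\infty<\infty,\tag{S18}$$
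for Borel functions $p_j$ and $s_j$. A positive multiple of $W$ is then the kernel of an event time model.

To see this, choose disjoint intervals $I_j^-,I_j^+\subset(0,\tau)\setminus\{\tau/2\}$, with each pair placed symmetrically about $\tau/2$. Choose strictly decreasing maps $t_j^\pm:\mathbb R\to I_j^\pm$. Given $X=x$, let $T=t_j^\pm\{s_j(x)\}$ with probability $cp_j(x)$ each, where $c$ is small. Put the remaining mass at $\tau/2$. Comparisons between different intervals, or with $\tau/2$, cancel by symmetry. Comparisons within an interval add up to $2c^2W$.

*The kernel.* Let $X$ be uniform on the disjoint union of $A=[1,2]$ and $B=[0,8]$. We integrate against unnormalized Lebesgue measure. For $a\in A$ and $b\in B$, put
$$m_a(b)=\min(|b-a|,|b-a-5|),\qquad\ell(a)=\int_Ae^{aa'}\operatorname{sgn}(a-a')\,da'.$$
For a small $\epsilon>0$, define an antisymmetric kernel by
$$W(b,b')=\operatorname{sgn}(b-b'),\qquad W(a,a')=-\epsilon^2e^{aa'}\operatorname{sgn}(a-a'),$$
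$$W(a,b)=\epsilon\{\operatorname{sgn}(a-b)-\operatorname{sgn}(a+\tfrac52-b)+\operatorname{sgn}(a+5-b)\}+\tfrac12\epsilon^2\ell(a)1(3\le b\le4).$$
The expression in braces is the derivative of $-m_a$ at $b$.

This kernel has the form (S18). For pairs in $A$, expand $e^{aa'}$ in its power series. Each cross term in braces is a term on $A\cup B$ minus its restrictions to $A$ and to $B$, where a term is negated by replacing $s_j$ with $-s_j$. For the last term, use the positive and negative parts of $\ell$, with $s_j=\pm1_A$.

*The form of a maximizer.* Suppose that $V$ has a maximizer. Since $Q$ has no atoms, ties in any score can be broken without lowering $J$, using a fixed ordering of the covariate space or its reverse. By (2), there is then a score $f$ without ties that maximizes $J$ among Borel scores.

For almost every $x$, the value $f(x)$ maximizes
$$c(x,y)=\int W(x,x')\operatorname{sgn}\{y-f(x')\}\,dx'$$
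over $y$. Otherwise, moving a set of small measure $\eta$ to a better position would gain order $\eta$ and lose $O(\eta^2)$.

Comparison with a score that sorts $B$ shows that the pairs in $B$ inverted by $f$ have measure $O(\epsilon)$. Thus, if $\{b:f(b)<y\}$ has measure $v$, it differs from $[0,v]$ by a set of measure $O(\epsilon^{1/2})$. Every $v\in[0,8]$ occurs as $y$ varies. Up to terms free of $y$,
$$c(b,y)=-2|v-b|+O(\epsilon^{1/2}),\qquad c(a,y)=-2\epsilon\{m_a(v)+O(\epsilon^{1/2})\}.$$
Let $v(x)$ be the measure of $\{b:f(b)<f(x)\}$, and let $d(a)=m_a\{v(a)\}$. We conclude that $|v(b)-b|$ and $d(a)$ are $O(\epsilon^{1/2})$ almost everywhere.

Define $f^*(b)=b$, and let $f^*(a)$ be whichever of $a$ and $a+5$ is nearer to $v(a)$. We compare $f^*$ with $f$ on each type of pair.

- On pairs within $B$, the score $f^*$ loses nothing.
- The sets $\{b:f(b)<f(a)\}$ and $[0,v(a)]$ have equal measure. They differ only within $O(\epsilon^{1/2})$ of $f^*(a)$, where $W(a,\cdot)$ is nonincreasing. Hence
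$$\int_{f(b)<f(a)}W(a,b)\,db\le\int_0^{v(a)}W(a,b)\,db=\int_0^{f^*(a)}W(a,b)\,db-\epsilon d(a).$$
So $f^*$ gains at least $4\epsilon\int_Ad$ on mixed pairs.
- A pair in $A$ can change order only if $|a-a'|\le d(a)+d(a')$. Such pairs have measure at most $8\int_Ad$, so the loss is $O(\epsilon^2\int_Ad)$.

For small $\epsilon$, the score $f^*$ is therefore also a maximizer.

*The contradiction.* Let $q(a)=1$ if $f^*(a)=a+5$, and $q(a)=-1$ otherwise. Then
$$\operatorname{sgn}\{f^*(a)-f^*(a')\}=\tfrac12\{1+q(a)q(a')\}\operatorname{sgn}(a-a')+\tfrac12\{q(a)-q(a')\}.$$
Pairs in $A$ contribute the linear term $-\epsilon^2\int q\ell$, and mixed pairs contribute $\epsilon^2\int q\ell$. These cancel, leaving
$$J(f^*)=\text{constant}-\frac{\epsilon^2}2\sum_{j\ge0}\frac1{j!}\Big\{\int_Aa^jq(a)\,da\Big\}^2 .$$
This formula holds for every measurable $q:A\to\{-1,1\}$. The sum is always positive, because polynomials are dense in $L_2(A)$. It tends to zero along rapidly alternating choices of $q$. Hence no such score is a maximizer. ∎

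### S2.2. Failure of second-order regret

***Proof of Proposition 2.*** Represent measures on the four values of $\bar T$ by their mass vectors. Put
$$o=\tfrac14(1,1,1,1),\quad e=(1,-1,1,-1),\quad a=(1,-1,-1,1),\quad b=(1,-3,3,-1).$$
Regard $W$ as an antisymmetric bilinear form on these vectors. Direct calculation gives $W(e,o)=1$ and $W(a,b)=-4$. Every pairing of $o$ or $e$ with $a$ or $b$ vanishes. For laws of the form
$$F=o+ze+\tfrac12h^{1/2}(a\cos\omega+b\sin\omega),$$
we therefore have
$$W(F,F')=z-z'+(hh')^{1/2}\sin(\omega-\omega').$$
The distribution function of $e$ is nonnegative and equals one at $\tau$.

Let $\omega$ be uniform on $\{0,2\pi/3,4\pi/3\}$, and let $\xi$ be independent and uniform on $[0,1]$. First take a small constant $h$ and $z=h\xi/2$. Conditions 1–3 hold, and the kernel is $h$ times
$$W^*=(\xi-\xi')/2+\sin(\omega-\omega').$$
Write $J^*$ for the criterion with kernel $W^*$. By Section S1.3, there is a uniformly distributed oracle $f^0(\omega,\xi)$ that is nondecreasing in $\xi$.

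Rotating $\omega$ by $2\pi/3$ gives another oracle $f^1$. If $f^1=f^0$ almost surely, then $f^0$ depends only on $\xi$, and $J^*(f^0)\le1/6$. But the score $\omega$ has $J^*=\sqrt3/9>1/6$. Hence $E(f^1-f^0)^2>0$.

Now let $X=(j,\omega,\xi)$, where $j\ge1$ is independent of $(\omega,\xi)$ and has probabilities $m_j=7\cdot8^{-j}$. For a small $c>0$, take
$$h=h_j=c4^{-j},\qquad z=h_j(2+\xi/2)+g_jf^0(\omega,\xi),\qquad g_j=2^{-j^2}h_j .$$
Conditions 1 and 2 hold. Condition 3 holds with $\zeta=(j,\omega)$ and $B(\zeta)=2/h_j$, because $\sum_jm_j/h_j<\infty$.

For $j<j'$, we have $W\ge2h_j-3h_j/4-h_j/2>0$. An oracle must therefore rank the groups in this order and be optimal within each group. If $f$ is the uniform rank within group $j$, that group contributes
$$m_j^2\big[h_jJ^*(f)+2g_jE\{f^0(2f-1)\}\big]=m_j^2\big\{h_jJ^*(f)+g_j/3-2g_jE(f-f^0)^2\big\}$$
to $J$. This is maximized only by $f=f^0$, so the oracle ranking is unique.

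Obtain $F^{(j)}$ by replacing $f^0$ with $f^1$ in the definition of $z$, in group $j$ only. Then $\delta_j$ is a fixed positive multiple of $g_j$. By the same calculation, the maximizer $f_j$ uses $f^1$ in group $j$ and $f^0$ in every other group. Its regret is
$$v_0-V(f_j)=\frac{m_j^2\,g_j\,E(f^1-f^0)^2}{D_0}=\delta_j^{1+o(1)},$$
since $\log m_j=O(j)$ while $\log g_j\sim-j^2\log2$. ∎
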